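# Noise-Induced Rigidity of Point Clouds in Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Signal+Noise Graph Model, $n$ points of $\mathbb R^d$ are perturbed by Gaussian noise and joined when their inner product exceeds a threshold. When a strong signal consists of clusters, the edge probabilities fix only those inner products between clusters that lie at the threshold. These *contacts* can leave the cloud free to flex. We ask whether the graph nevertheless determines its shape, and show that the noise carries information along paths of contacts. The inner product of two cluster centers at contact distance $\ell\ge3$ can be recovered in polynomial time if $d\ll n^{(\ell-1)/(\ell-2)}$. For linearly independent centers, no method recovers it if $d\gg n^{(\ell-1)/(\ell-2)}$. The model therefore has infinitely many recovery thresholds, at $d=n^2,n^{3/2},n^{4/3},\dots$. We illustrate this with chains of clusters in $\mathbb R^k$, whose critical dimension is $n^{(k-1)/(k-2)}$.

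## 1. Introduction

A similarity graph keeps one bit for each pair of data points, and many embedding methods rely on these bits retaining the geometry of the data. Noise is normally the obstacle to such methods. This paper concerns a regime in which it is the only carrier of global geometry.

For high-dimensional inner product graphs, spectral recovery of latent vectors has been studied by Li and Schramm [LS23], Fernandez and Zhu [FZ26], and Mao and Muthukumar [MM26]. Brailovskaya, Cook and Poinelli [BCP26] introduced the Signal+Noise Graph Model (SNGM), where a general point cloud is perturbed by Gaussian noise of norm about one before the inner products are thresholded. Their guarantee requires $d<n$ and a mean squared signal norm of at most $d^{-1/2}\log^{-2}n$. The two-cluster recovery results of [LS23, FZ26] have similar ceilings, below which every pair of vertices is informative. As [BCP26] point out, some restriction is needed: a strong signal can disconnect the graph, and the relative position of the components is then lost.

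We ask about the converse. *If a strong signal leaves the graph connected, does the graph determine the cloud?*

Consider clusters strung along a sphere like beads. Suppose that consecutive centers have inner product at the threshold and that all other pairs are well below it. Each cluster is then a clique, consecutive clusters are partly joined, and there are no other edges. Bending the string leaves the edge probabilities essentially unchanged. If the edges were independent, its shape could not be recovered.

The edges are not independent, however, because a vertex uses the same noise vector in all of them. Our main result, Theorem 2.4, determines how far this dependence carries information: across $\ell$ contacts when $d^{\ell-2}\ll n^{\ell-1}$, and not when $d^{\ell-2}\gg n^{\ell-1}$. In particular, a connected contact graph suffices when $d<n$. The result allows squared signal norms up to $o(1/\log n)$, and the thresholds do not depend on the signal strength. To our knowledge, neither the phenomenon nor the thresholds have appeared before.

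Apart from [BCP26, LS23], the closest work is of three kinds.

(i) Reconstruction from graphs with conditionally independent edges, as in [HJM24], draws its information from the edge probabilities. Whether given inner products determine a configuration is a question of rigidity theory [SC10]. Our clouds need not be rigid in that sense. The partial reflections in Section 2.4 are familiar from distance geometry [LLMM14].

(ii) The works [BDER16, BBH21] determine when full or masked Wishart matrices look like matrices with independent entries. Chételat and Wells [CW19] found an infinite sequence of regimes for approximating the Wishart density, separated by $d=n^{(K+3)/(K+1)}$. Our exponents are those with $K$ odd, although our problem, estimating an unobserved inner product, is different.

(iii) Our estimator borrows signed path counts from community detection [HS17] and differences of matched observations from partially linear regression [Yat97]. Reading geometry from correlations of noise is the principle of passive imaging [GP16].

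### 1.1. Notation

We write $a\ll b$ for $a=o(b)$ and $a\lesssim b$ for $a=O(b)$. Constants $C,c>0$, and implied constants, may depend on parameters declared fixed. The standard Gaussian density and upper tail are $\phi$ and $\Psi$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|_{p\to q}$ for operator norms. Kernels are identified with their integral operators. Finally, $L_u(g):=\langle u,g\rangle$.

## 2. Model setup and results

### 2.1. The model

**Definition 2.1** (SNGM on a clustered cloud). Partition $[n]$ into clusters $V_1,\dots,V_m$ with centers $x_1,\dots,x_m\in\mathbb R^d$. For $i\in V_a$ set $y_i=x_a+g_i/\sqrt d$, where the $g_i\sim\gamma$ are independent. The graph $G$ joins $i\neq j$ when $\langle y_i,y_j\rangle\ge\tau$. We denote its adjacency matrix by $A$, the cloud by $\mathcal X$, and the law of $G$ by $\mathcal G_\tau(\mathcal X)$.

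Put $\Gamma_{ab}=\langle x_a,x_b\rangle$ and $t_{ab}=\sqrt d\,(\tau-\Gamma_{ab})$. For distinct $i\in V_a$ and $j\in V_b$ we have $A_{ij}=\mathsf A_{ab}(g_i,g_j)$, where

$$\mathsf A_{ab}(g,h)=\mathbf 1\Big\{\langle x_b,g\rangle+\langle x_a,h\rangle+\frac{\langle g,h\rangle}{\sqrt d}\ge t_{ab}\Big\}.\tag{2.1}$$

Let $q_{ab}$ be the probability of this edge. The pair $a,b$ is *frozen* if $q_{ab}\le n^{-3}$ (the empty state) or $q_{ab}\ge1-n^{-3}$ (the complete state).

**Definition 2.2** (Strong-signal regime). Fix a *shape*, consisting of nonzero vectors $\xi_1,\dots,\xi_m\in\mathbb R^k\subset\mathbb R^d$ with $m\ge2$, and a number $\theta$. Let $n\to\infty$ with $|V_a|=n/m$, $x_a=R\xi_a$, and

$$\sqrt{\frac{\log n}{d}}+\frac1n\ll R^2\ll\frac1{\log n},\qquad \tau=R^2\theta+O(d^{-1/2}).\tag{2.2}$$

The *sign pattern* is the matrix with entries $\operatorname{sgn}(\langle\xi_a,\xi_b\rangle-\theta)$. The *contact graph* $H$ on $[m]$ joins $a\ne b$ when $\langle\xi_a,\xi_b\rangle=\theta$.

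By Lemma A.1, $q_{ab}$ stays away from $0$ and $1$ on contacts. All other pairs of distinct clusters are frozen, in the state given by their sign.

**Remark 2.3** (Calibration). In [BCP26], $\tau$ is chosen to give a prescribed edge density $p$. For fixed $p\in(0,1)\setminus m^{-2}\mathbb Z$, this forces $\tau$ to have the form (2.2), with $\theta$ equal to one of the $\langle\xi_a,\xi_b\rangle$. Indeed, the density is $m^{-2}\sum_{a,b}\Psi(t_{ab})+o(1)$ by Lemma A.1, and $\sqrt d\,R^2\to\infty$.

### 2.2. Matched path algorithm

Let $a_0,\dots,a_\ell$ be a sequence of clusters, called a *walk*, with $\ell\ge2$. Let $\Pi_r$ be the orthogonal projection onto $x_{a_r}^\perp$. The algorithm first estimates

$$\Theta:=x_{a_0}^\top(\Pi_2\Pi_1)(\Pi_3\Pi_2)\cdots(\Pi_{\ell-1}\Pi_{\ell-2})\,x_{a_\ell}=\Gamma_{a_0a_\ell}+\Xi.\tag{2.3}$$

Expanding the projections expresses $\Xi$ as a rational function of the entries $\Gamma_{a_ra_{r'}}$ with $|r-r'|<\ell$. It is homogeneous of degree one, and its denominators are products of diagonal entries. For $\ell=2$ the product in (2.3) is empty and $\Xi=0$.

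A *slot* is a pair $(r,\pm)$ with $1\le r\le\ell-1$. The slots $(1,-)$ and $(\ell-1,+)$ are *outer*, and the others are *inner*. For an integer $N$, put

$$\eta=N^{-1/2}+d^{-1/2},\qquad w=(\eta\,d^{-1/4})^{1/2}.$$

*Inputs:* $G$, $d$, $\tau$, $N$, the clusters and the walk.

1. **Split.** Without looking at the edges, choose the following disjoint sets. For $0\le r\le\ell$, take a *base* $I_r\subset V_{a_r}$ of size $N$. For each slot $(r,\pm)$, take a *pool* of $4N$ vertices in $V_{a_r}$ and a *reference set* of $N$ vertices in $V_{a_{r\pm1}}$. Let $D_r^\pm(i)$ be the fraction of this reference set adjacent to $i$. Define $\hat t_r$ so that $\Psi(\hat t_r)$ is the edge density between $I_r$ and $I_{r+1}$.

2. **Stratify.** For an inner slot, cut $\mathbb R$ into cells along an independent uniform translate of $w\mathbb Z$. The *stratum* of a base or pool vertex $i$ is the cell containing $D_r^\pm(i)$. An outer slot has a single stratum. A stratum is *admissible* if it holds at least $N^{1/4}$ pool vertices.

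3. **Match.** For each slot, give the $j$th vertex $i$ of $I_r$ in an admissible stratum the $j$th pool vertex of that stratum as its partner $i^\pm$. In the other strata put $i^\pm=i$.

4. **Count paths.** Put
$$F(i)=D_1^-(i)-D_1^-(i^-),\qquad F'(i)=D_{\ell-1}^+(i)-D_{\ell-1}^+(i^+),$$
$$B_r(i,j)=A_{ij}-A_{i^+j}-A_{ij^-}+A_{i^+j^-}\qquad(i\in I_r,\ j\in I_{r+1}).$$
Compute
$$S=\frac1{N^{\ell-1}}\sum_{i_1\in I_1,\dots,i_{\ell-1}\in I_{\ell-1}}F(i_1)\prod_{r=1}^{\ell-2}B_r(i_r,i_{r+1})\,F'(i_{\ell-1}),\qquad \hat\Theta=\frac{d^{(\ell-2)/2}S}{\prod_{r=0}^{\ell-1}\phi(\hat t_r)}.$$

5. **Output** $\hat\Gamma_{a_0a_\ell}=\hat\Theta-\hat\Xi$. To form $\hat\Xi$, estimate $\Gamma_{a_ra_{r+1}}$ by $\tau-\hat t_r/\sqrt d$. Estimate $\Gamma_{a_ra_r}$ from the walk $(a_r,a_{r+1},a_r)$, and the remaining entries recursively from subwalks.

If a step is undefined, the output is $0$. For fixed $\ell$ the algorithm uses $O(N^2)$ arithmetic operations.

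### 2.3. Main result

**Theorem 2.4.** *In the strong-signal regime, let $a\ne b$ be at distance $\ell<\infty$ in $H$.*

*(a) If $d^{\ell-2}\ll n^{\ell-1}$, a polynomial-time estimator satisfies $\hat\Gamma_{ab}=\Gamma_{ab}+o(R^2)$ with probability $1-o(1)$. The same holds for $\Gamma_{aa}$. If the sign pattern has distinct rows, the estimator needs only $G,m,d,\tau$. Otherwise it is also given the clusters.*

*(b) If $d^{\ell-2}\gg n^{\ell-1}$ and $\xi_1,\dots,\xi_m$ are linearly independent, there is a fixed shape $\xi'$ with the same sign pattern and $\langle\xi_a',\xi_b'\rangle\ne\langle\xi_a,\xi_b\rangle$ such that, with the same clusters and threshold,*

$$\mathrm{TV}\big(\mathcal G_\tau(\mathcal X),\mathcal G_\tau(\mathcal X')\big)\to0.$$

The condition in (a) always holds for $\ell\le2$. It holds for every fixed $\ell$ when $d\le n^{1+o(1)}$, which gives the following.

**Corollary 2.5** (Connectivity suffices). *If $H$ is connected and $d\le n^{1+o(1)}$, the estimator in Theorem 2.4(a) recovers the whole Gram matrix of the cloud with relative error $o(1)$, with probability $1-o(1)$.*

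Connectivity is necessary. If $H$ is disconnected, a small rotation of one component changes the law of $G$ by at most $1/n$ in total variation.

**Remark 2.6** (Edge probabilities do not suffice). The probability $q_{ab}$ depends on the cloud only through $\Gamma_{aa},\Gamma_{bb},\Gamma_{ab}$. Two shapes with equal norms and sign patterns therefore have the same edge probabilities up to $n^{-3}$. Graphs with these probabilities and *independent* edges are within $1/n$ in total variation, whatever the dimension.

**Remark 2.7** (On the assumptions). We treat clustered clouds only, and leave open the windows $d^{\ell-2}\asymp n^{\ell-1}$. Linear dependences can make distant inner products functions of nearby ones, so (b) needs some nondegeneracy. We next solve a family where such dependences occur.

### 2.4. Example: chains in $\mathbb R^k$

Fix $m>k\ge3$. A *chain* is a shape of unit vectors in $\mathbb R^k$ such that any $k$ consecutive vectors are linearly independent and

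$$\langle\xi_a,\xi_{a+1}\rangle=\theta,\qquad\langle\xi_a,\xi_b\rangle<\theta\quad\text{for }|a-b|\ge2.$$

For $1\le j\le m-k$, the $j$th *flip* reflects $\xi_{j+k},\dots,\xi_m$ in the hyperplane spanned by $\xi_{j+1},\dots,\xi_{j+k-1}$. It changes $\langle\xi_j,\xi_{j+k}\rangle$. If a chain lies close enough to a short arc of a great circle, its flips move each point only slightly and are again chains.

**Proposition 2.8.** *Consider a chain in the strong-signal regime. If $d\ll n^{(k-1)/(k-2)}$, its Gram matrix can be recovered from $G,m,k,d,\tau$ in polynomial time, with relative error $o(1)$ and probability $1-o(1)$. If $d\gg n^{(k-1)/(k-2)}$, every flip that yields a chain changes the law of $G$ by $o(1)$ in total variation.*

Thus the critical ambient dimension is $n^2$ for chains in $\mathbb R^3$ and $n^{3/2}$ for chains in $\mathbb R^4$, whatever the fixed number of clusters.

## 3. Proof overviews

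Informally, the degree of $i\in V_{a_1}$ into $V_{a_0}$ measures $\langle x_{a_0},g_i\rangle$. The term $\langle g,h\rangle/\sqrt d$ in (2.1) passes a linear function of the noise to the next cluster, multiplied by a factor of order $d^{-1/2}$. After $\ell-2$ transfers we correlate the result with the degrees into $V_{a_\ell}$. The signal has order $R^2d^{-(\ell-2)/2}$, while for $d\ge N$ the sampling error has order $R^2N^{-(\ell-1)/2}$.

The difficulty is that thresholding also couples the first two terms of (2.1). This coupling is in general of order $R^2$, which is much larger than $d^{-1/2}$. Matching removes it, at the price of the projections in (2.3). We prove the resulting bound in Section 4.

**Theorem 3.1** (Recovery along a walk). *Fix $\ell\ge2$ and $\kappa\in(0,1]$. Let $N\ge2$, and let $a_0,\dots,a_\ell$ be clusters, not necessarily distinct, each of size at least $11(\ell+1)N$. Suppose that*

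$$\kappa R\le|x_{a_r}|\le R,\qquad|t_{a_ra_{r+1}}|\le T,\qquad d^{-1/2}\le R^2\le\frac1{8\log N}.$$

*Put*

$$\varepsilon=R^2+\frac1{NR^2}+\frac{d^{\ell-2}}{N^{\ell-1}}.$$

*There are $C,c>0$, depending only on $\ell$ and $\kappa$, such that if $T^2\le c\log(1/\varepsilon)$, then $|\hat\Gamma_{a_0a_\ell}-\Gamma_{a_0a_\ell}|\le C\varepsilon^cR^2$ with probability at least $1-C\varepsilon^c$.*

The converse rests on the fact that the noise vectors of a cluster span at most $N$ dimensions. Each cluster therefore passes on only a fraction of about $N/d$ of a direction's squared length. Section 5 makes this precise.

**Theorem 3.2** (Hinges are invisible). *Fix $\ell\ge3$. Let $W\subset\mathbb R^d$ be a subspace of dimension at most $d/2$, let $u,v,v'\in W^\perp$ be unit vectors, and let $U,U'\subset[m]$ be disjoint. Suppose the $W^\perp$-component of $x_a$ is $\mu_au$ for $a\in U$, is $\mu_av$ for $a\in U'$, and is zero otherwise. Obtain $\mathcal X'$ by replacing $v$ with $v'$.*

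*Let $H$ be a graph on $[m]$ whose non-adjacent distinct pairs are frozen, in the same state for both clouds. Suppose that $\operatorname{dist}_H(U,U')\ge\ell$, and that for each $1\le r\le\ell-1$ the clusters at distance $r$ from $U$ contain at most $N$ vertices in total. Then*

$$\mathrm{TV}\big(\mathcal G_\tau(\mathcal X),\mathcal G_\tau(\mathcal X')\big)\lesssim\frac1n+\frac Nd+\sqrt{\frac{N^{\ell-1}}{d^{\ell-2}}}.$$

**Remark 3.3** (Inexact contacts). Neither theorem requires exact ties, and their constants do not depend on $m$. For example, let $d=n^\delta$ with $\delta\in(0,2)$ off the thresholds, and let $R^2$ be a large constant times $\sqrt{\log n/d}$. Theorem 3.1 then lets contacts miss $\tau$ by a small constant multiple of $R^2$. With the clusters given, the dichotomy thus holds on an open set of shapes.

*Proof of Theorem 2.4.* (a) If the rows of the sign pattern are distinct, Lemma A.2 recovers the clusters. With probability $1-o(1)$, the edges of $H$ are exactly the pairs of clusters whose bipartite graph is neither empty nor complete. For $\ell=1$, output $\tau$.

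For $\ell\ge2$, apply Theorem 3.1 to a shortest path, with $N\asymp n$, $T=O(1)$ and $R\max_a|\xi_a|$ in place of $R$. Then $\varepsilon\to0$. For $\Gamma_{aa}$, use a walk $(a,a',a)$ with $a'$ adjacent to $a$ in $H$.

(b) The hypothesis forces $\ell\ge3$ and $d\gg n$. Let $W$ be the span of the centers other than $x_a,x_b$. Let $u,v$ be the directions of the $W^\perp$-components of $\xi_a,\xi_b$, which are linearly independent. Choose a fixed unit vector $v'\in\operatorname{span}(u,v)$ close to $v$ with $\langle u,v'\rangle\ne\langle u,v\rangle$.

This changes only the inner product of $\xi_a$ with $\xi_b$. Since that inner product differs from $\theta$, the sign pattern is preserved. Apply Theorem 3.2 with $U=\{a\}$, $U'=\{b\}$ and $N=n$. ∎

*Proof of Proposition 2.8.* The positive entries of the sign pattern are exactly its diagonal entries, so its rows are distinct. In the first regime, Theorem 2.4(a) estimates all $\Gamma_{ab}$ with $|a-b|\le k$. These determine continuously the coefficients of each $x_{j+k}$ in the basis $x_j,\dots,x_{j+k-1}$, and hence all of $\Gamma$.

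In the second regime, apply Theorem 3.2 with $\ell=k$, $N=n$, $U=\{1,\dots,j\}$ and $U'=\{j+k,\dots,m\}$. Take $W$ to be the reflecting hyperplane, and $u=v=-v'$ its unit normal in $\mathbb R^k$. ∎

## 4. Proof of Theorem 3.1

### 4.1. Setup

The symbol $\Delta$ denotes any quantity bounded by $Ce^{CT^2}\varepsilon^c$, and may change from line to line. Only finitely many such bounds occur. If the constant in the hypothesis on $T$ is small enough, each is at most $C\varepsilon^{c'}$. We may assume that $\varepsilon$ is below a small constant, as otherwise the theorem is vacuous. Then $N$ and $d$ are large and every $\Delta$ is small.

The hypotheses give $1/N\le\varepsilon$ and $\eta/R\le2\varepsilon^{1/2}$. Inner slots exist only when $\ell\ge3$. In that case $d/N^2\le\max(1/N,\,d^{\ell-2}/N^{\ell-1})\le\varepsilon$, and so

$$\frac wR\le wd^{1/4}=\frac\eta w=(\eta d^{1/4})^{1/2}\le2\varepsilon^{1/8}.\tag{4.1}$$

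In particular $w\ge\eta\ge N^{-1/2}$.

### 4.2. The edge kernel

Fix clusters $a,b$ with $|x_a|,|x_b|\le R\le1$. Write

$$t=t_{ab},\quad\alpha=L_{x_b},\quad\beta=L_{x_a},\quad y(g)=x_a+g/\sqrt d,\quad\sigma=(1+|x_a|^2)^{1/2},\quad\bar D=\Psi\Big(\frac{t-\alpha}\sigma\Big).\tag{4.2}$$

We split the kernel (2.1) as $\mathsf A_{ab}=P_{ab}+K_{ab}$, where

$$P_{ab}(g,h)=\Psi\big(t-\alpha(g)-\beta(h)\big).$$

**Lemma 4.1.** *For $d\ge20$, we have $\|K_{ab}\|_{2\to4}\le Cd^{-1/2}$ with an absolute constant $C$.*

*Proof.* For $\lambda>0$, let $T_\lambda$ have kernel $e^{\mathrm i\lambda\langle g,h\rangle/\sqrt d}$, and put $E_\lambda=T_\lambda-e^{-\lambda^2/2}\,1\otimes1$. Dirichlet's formula

$$\mathbf 1\{z\ge0\}=\frac12+\frac1\pi\int_0^\infty\frac{\sin\lambda z}{\lambda}\,d\lambda\qquad(z\ne0)$$

has uniformly bounded partial integrals. Apply it to (2.1), and also to (2.1) with $\langle g,h\rangle/\sqrt d$ replaced by an independent standard Gaussian, which we average out. For real $f$ this gives

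$$K_{ab}f=\frac1\pi\operatorname{Im}\int_0^\infty e^{\mathrm i\lambda(\alpha-t)}\,E_\lambda\big(e^{\mathrm i\lambda\beta}f\big)\,\frac{d\lambda}\lambda.$$

The exponential factors have modulus one. It therefore suffices to prove

$$\|E_\lambda\|_{2\to4}\lesssim d^{-1/2}\lambda(1+\lambda)^{-2}.\tag{4.3}$$

We diagonalize $T_\lambda$ by Mehler's classical calculation. Put $s=\lambda/\sqrt d$ and define $\rho>0$ by $\rho(1+\rho)=s^2$. For a polynomial $p$ and a standard Gaussian $Z$,

$$\mathbb E\big[e^{\mathrm isxZ}p(Z)e^{-\rho Z^2/2}\big]=\frac{e^{-\rho x^2/2}}{\sqrt{1+\rho}}\ \mathbb E\,p\Big(\frac{\mathrm isx}{1+\rho}+\frac Z{\sqrt{1+\rho}}\Big).$$

Thus the one-dimensional operator and its adjoint preserve each space $\{pe^{-\rho x^2/2}:\deg p\le j\}$. The union of these spaces is dense. Hence there is an orthonormal eigenbasis, with eigenvalues $(1+\rho)^{-1/2}(\mathrm is/(1+\rho))^j$ for $j\ge0$. Since $s/(1+\rho)<\min(1,s)$, taking tensor powers gives

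$$\|T_\lambda-\nu f_0\otimes f_0\|_{2\to2}\le\nu s,\qquad\nu=(1+\rho)^{-d/2},$$

where $f_0$ is the normalization of $e^{-\rho|g|^2/2}$.

A Gaussian integral gives

$$\langle f_0,1\rangle^2=\Big(1-\frac{\rho^2}{(1+\rho)^2}\Big)^{d/2}\ge1-d\rho^2.$$

As $\rho\le s^2$, it follows that $\|f_0\otimes f_0-1\otimes1\|_{2\to2}\le\lambda^2/\sqrt d$. Moreover,

$$0\le\nu-e^{-\lambda^2/2}\le\nu\,\frac d2\big(s^2-\log(1+\rho)\big)\le\nu d\rho^2\le\frac{\nu\lambda^4}d.$$

Finally, $(1+\rho)^2\ge1+s^2$, so $\nu\le(1+\lambda^2/d)^{-d/4}\le(1+\lambda^2/20)^{-5}$. Altogether,

$$\|E_\lambda\|_{2\to2}\lesssim d^{-1/2}\lambda(1+\lambda)^{-6}.$$

Differentiating under the integral and using Cauchy–Schwarz shows that $E_\lambda f$ is $s\|f\|_2$-Lipschitz. Its mean is $O(s\|f\|_2)$ by the last display, so Gaussian concentration gives $\|E_\lambda f\|_8\lesssim s\|f\|_2$. Now (4.3) follows from $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$. ∎

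**Lemma 4.2** (Transfer of linear functions). *For all $u\in\mathbb R^d$,*

$$\big\|\sqrt d\,K_{ab}L_u-\phi(t)L_u\big\|_2\lesssim(R+d^{-1/2})|u|.$$

*Proof.* Fix $g$ and put $\psi(z)=z^{-1}\phi\big((t-\alpha(g))/z\big)$. The event in (2.1) is $\langle y,h\rangle\ge t-\alpha$. Integrating in $h$ gives $\mathsf A_{ab}L_u=\langle u,y\rangle\psi(|y|)$ and $P_{ab}L_u=\langle u,x_a\rangle\psi(\sigma)$. Therefore

$$\sqrt d\,K_{ab}L_u=L_u\,\psi(|y|)+\sqrt d\,\langle u,x_a\rangle\big(\psi(|y|)-\psi(\sigma)\big).$$

On $[1/2,\infty)$, the function $\psi$ is Lipschitz with an absolute constant. Also $|\psi(\sigma)-\phi(t)|\lesssim R^2+|\alpha|$. On $\{|y|\ge1/2\}$ the claim follows from Hölder's inequality and the bound $\||y|-\sigma\|_4\lesssim d^{-1/2}$ of Lemma A.1.

That bound also gives $\gamma(|y|<1/2)\lesssim d^{-2}$. Since $|K_{ab}L_u|\le|u|$, this event contributes $O(d^{-1/2}|u|)$. ∎

### 4.3. Degrees and matching

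Let $\mathcal F$ be generated by the noise in the reference sets, the grids, and the strata of the pool vertices. Given $\mathcal F$, each $D_r^\pm(i)$ is a fixed function of $g_i$, and so is the stratum of $i$. The base and pool vertices have conditionally independent noise. Its law is $\gamma$ for a base vertex, and $\gamma$ conditioned on the stratum for a pool vertex.

Extend each admissible stratum of each pool by infinitely many fictitious independent samples, so that matching never fails. Then, given $\mathcal F$, the triples

$$\omega_i=(g_i,g_{i^-},g_{i^+}),\qquad i\in I_1\cup\dots\cup I_{\ell-1},$$

are independent, and identically distributed within each base. For a triple $(g,g^-,g^+)$ from $I_r$, define

$$J_r^\pm f=f(g)-f(g^\pm),\qquad Q_r^\pm f=\mathbb E[J_r^\pm f\mid g].$$

Each $g^\pm$ has law $\gamma$, so $\|J_r^\pm\|_{p\to p}\le2$. The operator $Q_r^\pm$ subtracts the stratum mean on admissible strata and vanishes on the others. It is thus an orthogonal projection in $L^2(\gamma)$. Since $g^-$ and $g^+$ are independent given $g$,

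$$(J_r^-)^*J_r^+=Q_r^-Q_r^+.\tag{4.4}$$

**Lemma 4.3.** *With probability at least $1-\Delta$, no fictitious sample is used and the following $\mathcal F$-measurable bounds hold for every slot $(r,\pm)$. Here $a=a_r$ and $b=a_{r\pm1}$ in (4.2), and slot indices are suppressed.*

*(a) For an outer slot, $\|JD\|_4\lesssim R$ and $\|QD-\phi(t)L_{x_b}\|_2\le\Delta R$.*

*(b) For an inner slot, $\|J\alpha\|_4\lesssim e^{T^2}w$.*

*(c) For an inner slot, $\|QL_u-L_{\Pi_{r\pm1}u}\|_2\le\Delta|u|$ for all $u\in\mathbb R^d$.*

*Proof.* For fixed $g$, $D(g)$ is an average of $N$ independent Bernoulli variables. Together with Lemma A.1, this gives $\mathbb E\|D-\bar D\|_4^4\lesssim\eta^4$. So with probability at least $1-\Delta$,

$$\|D-\bar D\|_4\le\eta\,\varepsilon^{-1/16}.\tag{4.5}$$

The right side is at most $\Delta R$, and for inner slots it is at most $\Delta w$ by (4.1). Part (a) follows from the expansion

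$$\bar D=\Psi(t/\sigma)+\phi(t)\alpha+O(\alpha^2+R^2|\alpha|),$$

because $Q$ is ordinary centering for an outer slot.

Now take an inner slot. It has at most $\sqrt N+2$ strata. For a stratum of $\gamma$-measure $\pi$, Chernoff's bound gives the following with probability $1-O(e^{-cN^{1/4}})$.

- If $\pi\le\frac12N^{-3/4}$, it holds at most $N^{1/4}$ base vertices.
- Otherwise it holds at most $2N\pi$ base vertices and at least $2N\pi$ pool vertices, and is therefore admissible.

Hence, with probability at least $1-\Delta$, no fictitious sample is needed and the inadmissible strata have total measure $O(N^{-1/4})$.

(b) Partners satisfy $|JD|\le w$, so (4.5) gives $\|J\bar D\|_4\lesssim w$. On $\{|\alpha|\le1\}$, the derivative of $\bar D$ with respect to $\alpha$ is at least $ce^{-T^2}$. This proves the bound on the event that both partners have $|\alpha|\le1$. The complement has probability at most $4e^{-1/(2R^2)}\le4N^{-4}$. By Hölder's inequality it contributes $O(N^{-1/2})=O(w)$.

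(c) Write $u=\mu x_b+u'$ with $u'\perp x_b$, so that $|\mu|\le|u|/(\kappa R)$. By (b) and (4.1), $\|\mu Q\alpha\|_2\le\Delta|u|$.

It remains to bound $f-Qf$ for $f=L_{u'}$. Let $s$ and $\bar s$ be the grid cells containing $D$ and $\bar D$. Then $f-Qf$ equals $\mathbb E[f\mid s]$ on admissible strata and $f$ on the others. The inadmissible strata contribute at most $\Delta|u|$, by Hölder's inequality.

The average of $\gamma(s\ne\bar s)$ over the grid is at most $\|D-\bar D\|_1/w$. By Markov's inequality, $\gamma(s\ne\bar s)\le\Delta$ with probability at least $1-\Delta$. Since $f$ is centered and independent of $\alpha$, hence of $\bar s$,

$$\big\|\mathbb E[f\mid s]\big\|_1=\sum_j\big|\mathbb E\,f\,(\mathbf 1_{s=j}-\mathbf 1_{\bar s=j})\big|\le2\,\mathbb E|f|\mathbf 1_{s\ne\bar s}\le\Delta|u|.$$

Also $\|\mathbb E[f\mid s]\|_4\lesssim|u|$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ completes the proof. ∎

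### 4.4. Variance of a path count

**Lemma 4.4.** *Fix $k\ge1$ and take $k$ independent samples, each of $N$ i.i.d. points. Let $S$ be the average of*

$$h=F(\omega_1)B_1(\omega_1,\omega_2)\cdots B_{k-1}(\omega_{k-1},\omega_k)F'(\omega_k)$$

*over all choices of one point from each sample. Suppose that $|B_r|\le2$ and $\|B_r\|_{2\to4},\|B_r^*\|_{2\to4}\le\Lambda$. Then*

$$\operatorname{Var}S\lesssim\|F\|_4^2\,\|F'\|_4^2\ N^{-1}(\Lambda^2+N^{-1})^{k-1}.$$

*Proof.* Grouping pairs of summands by the set $M$ of positions where their indices agree gives

$$\operatorname{Var}S\le\sum_{\emptyset\ne M\subset[k]}N^{-|M|}\,\mathbb E\big[\mathbb E[h\mid\omega_M]^2\big].$$

For $M=\{r_1<\dots<r_s\}$,

$$\mathbb E[h\mid\omega_M]=\tilde F(\omega_{r_1})\prod_{j<s}\tilde B_j(\omega_{r_j},\omega_{r_{j+1}})\ \tilde F'(\omega_{r_s}),$$

where $\tilde F=B_{r_1-1}^*\cdots B_1^*F$, $\tilde B_j=B_{r_j}\cdots B_{r_{j+1}-1}$ and $\tilde F'=B_{r_s}\cdots B_{k-1}F'$. Thus $\|\tilde F\|_4\le\Lambda^{r_1-1}\|F\|_4$ and $\|\tilde F'\|_4\le\Lambda^{k-r_s}\|F'\|_4$.

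Each row and column of $\tilde B_j$ has $L^2$ norm at most $2\Lambda^{r_{j+1}-r_j-1}$. By the Schur test, the pointwise square of $\tilde B_j$ has $2\to2$ norm at most $4\Lambda^{2(r_{j+1}-r_j-1)}$. Hence

$$\mathbb E\big[\mathbb E[h\mid\omega_M]^2\big]\le4^{s-1}\Lambda^{2(k-s)}\|F\|_4^2\,\|F'\|_4^2.$$

Summing over $M$ gives the claim. ∎

### 4.5. Conclusion

Work with the extended pools, and condition on a realization of $\mathcal F$ satisfying Lemma 4.3(a)–(c). Write $t_r,P_r,K_r$ for the objects of the pair $(a_r,a_{r+1})$. As functions of triples, $F=J_1^-D_1^-$, $F'=J_{\ell-1}^+D_{\ell-1}^+$, and

$$B_r=J_r^+K_r(J_{r+1}^-)^*+J_r^+P_r(J_{r+1}^-)^*.$$

The kernel of the second term is a mixed second difference of $\Psi$. Since $|\Psi''|\le1$, it is bounded pointwise by $|J_r^+\alpha|\otimes|J_{r+1}^-\beta|$. By Lemma 4.3(b) and (4.1), this term and its adjoint have $2\to4$ norm at most

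$$Ce^{2T^2}w^2\le\Delta\,d^{-1/2}.\tag{4.6}$$

*Variance.* Lemma 4.1 applies to $K_r$ and to its adjoint $K_{a_{r+1}a_r}$. So Lemma 4.4 holds with $k=\ell-1$ and $\Lambda\lesssim d^{-1/2}$, and

$$d^{\ell-2}\operatorname{Var}(S\mid\mathcal F)\lesssim\frac{R^4}N\Big(1+\frac dN\Big)^{\ell-2}\lesssim\varepsilon R^4.\tag{4.7}$$

*Mean.* We have $\mathbb E[S\mid\mathcal F]=\langle F,B_1\cdots B_{\ell-2}F'\rangle$. By (4.6) and (4.4), the quantity $d^{(\ell-2)/2}\,\mathbb E[S\mid\mathcal F]$ is within $\Delta R^2$ of

$$\big\langle Q_1^-D_1^-,\ \mathcal T_1\cdots\mathcal T_{\ell-2}\,Q_{\ell-1}^+D_{\ell-1}^+\big\rangle,\qquad\mathcal T_r:=\sqrt d\,Q_r^+K_rQ_{r+1}^-.$$

Lemmas 4.1, 4.2 and 4.3(c) give

$$\|\mathcal T_r\|_{2\to2}\lesssim1,\qquad\big\|\mathcal T_rL_u-\phi(t_r)L_{\Pi_{r+1}\Pi_ru}\big\|_2\le\Delta|u|.$$

Apply these from right to left, using Lemma 4.3(a) at both ends and $\langle L_u,L_v\rangle=\langle u,v\rangle$. We obtain

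$$\Big|d^{(\ell-2)/2}\,\mathbb E[S\mid\mathcal F]-\Theta\prod_{r=0}^{\ell-1}\phi(t_r)\Big|\le\Delta R^2.\tag{4.8}$$

*Normalization.* The edge density between $I_r$ and $I_{r+1}$ has variance at most $2/N$. By Lemma A.1 its mean is $\Psi(t_r)+O(R+d^{-1/2})$. As $\phi\ge ce^{-T^2}$ on $[-T-1,T+1]$, we get $|\hat t_r-t_r|\le\Delta$ with probability at least $1-\Delta$. Together with (4.7), (4.8) and Chebyshev's inequality, this gives $|\hat\Theta-\Theta|\le\Delta R^2$ with probability at least $1-\Delta$. The same holds for the actual algorithm, since fictitious samples are used with probability at most $\Delta$.

*Recursion.* This settles $\ell=2$. For larger $\ell$ we induct, noting that the parameter $\varepsilon$ of a shorter walk is at most $2\varepsilon$. The estimate $\tau-\hat t_r/\sqrt d$ has error at most $\Delta d^{-1/2}\le\Delta R^2$. So every argument of $\Xi$ is estimated within $\Delta R^2$. The diagonal entries are at least $\kappa^2R^2$, so $\Xi$ is $O(1)$-Lipschitz near the true values. Hence $|\hat\Xi-\Xi|\le\Delta R^2$. ∎

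## 5. Proof of Theorem 3.2

### 5.1. Two comparison bounds

Pinsker's inequality gives

$$\mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(0,I)\big)\lesssim|\mu|+\|\Sigma-I\|_F.\tag{5.1}$$

We also use a theorem of Diaconis and Freedman [DF87]. For $N\le D-4$, the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$ are within $2(N+3)/(D-N-3)$ of $\mathcal N(0,I_N)$ in total variation.

Let $\omega$ be uniform on the sphere of radius $\varrho$ in $\mathbb R^D$, let $g$ be standard Gaussian in $\mathbb R^D$, and let $L$ be a linear map of rank at most $N$. The two bounds combine to give

$$\mathrm{TV}(L\omega,Lg)\lesssim\frac ND+\sqrt N\,\Big|\frac{\varrho^2}D-1\Big|.\tag{5.2}$$

### 5.2. Reduction to a sequence of Gram matrices

Now put $D=\dim W^\perp\ge d/2$ and $k=\ell-1$. We may assume $1\le N\le D/10$. Set all edges between non-adjacent distinct clusters to their frozen state. This changes each of the two laws by at most $1/(2n)$.

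For $0\le r\le k$, let layer $r$ consist of the vertices in clusters at distance $r$ from $U$. Let layer $\ell$ consist of all other vertices, including those of $U'$. Let the rows of $Z_r$ be the $W^\perp$-components of the $g_i$ in layer $r$. For $1\le r\le k$, add independent Gaussian rows until $Z_r$ has exactly $N$ rows.

Every remaining random edge lies within a layer or between consecutive layers. The graph is therefore a function, the same for both clouds, of the independent $W$-components of the noise and of

$$\operatorname{Gram}(Z_0,u,Z_1),\qquad\mathcal W:=\big(\operatorname{Gram}(Z_r,Z_{r+1})\big)_{1\le r<k},\qquad\operatorname{Gram}(Z_k,v,Z_\ell).$$

Here $\operatorname{Gram}$ lists all inner products among the given rows and vectors, and $v'$ replaces $v$ for the second cloud.

Given $Z_1,\dots,Z_k$, the first and last matrices are independent. By rotation invariance, their laws depend only on $\operatorname{Gram}(u,Z_1)$ and $\operatorname{Gram}(Z_k,v)$. Put

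$$O_r=(Z_rZ_r^\top)^{-1/2}Z_r,\qquad M_r=O_{r+1}O_r^\top,\qquad\zeta_r=\sqrt D\,O_ru,\qquad\zeta=\sqrt D\,O_kv.$$

The $O_r$ are independent uniform orthonormal frames, and the $M_r$ are functions of $\mathcal W$. It suffices to show that the law of $(\mathcal W,\zeta_1,\zeta)$ is close to one that does not depend on $\rho:=\langle u,v\rangle$.

### 5.3. Comparison with a Gaussian chain

Reveal the variables in the order

$$Z_1Z_1^\top,\ \zeta_1,\ \operatorname{Gram}(Z_1,Z_2),\ \zeta_2,\ \dots,\ \operatorname{Gram}(Z_{k-1},Z_k),\ \zeta_k,\ \zeta.$$

Given the past, the law of $\operatorname{Gram}(Z_r,Z_{r+1})$ depends only on $Z_rZ_r^\top$. We claim that the other conditional laws are, in expected total variation, within $O(N/D)$ of

$$\zeta_1\sim\mathcal N(0,I),\qquad\zeta_{r+1}\sim\mathcal N(M_r\zeta_r,\ I-M_rM_r^\top),\qquad\zeta\sim\mathcal N\big(\rho\zeta_k,\ (1-\rho^2)I\big).\tag{5.3}$$

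We will use that $|\zeta_r|^2/D$ has the law $\mathrm{Beta}(N/2,(D-N)/2)$. Hence $|\zeta_r|^2$ has mean $N$ and variance at most $2N$.

For $\zeta_1$ the claim is (5.2), because $O_1$ is independent of $Z_1Z_1^\top$.

For $\zeta_{r+1}$, condition on $Z_1,\dots,Z_r$. Apply to the rows of $Z_{r+1}$ an independent uniform orthogonal map that fixes the row space of $Z_r$ pointwise. This preserves both the law of $Z_{r+1}$ and the value of $\operatorname{Gram}(Z_r,Z_{r+1})$. It turns $\zeta_{r+1}$ into

$$M_r\zeta_r+O_{r+1}\omega,$$

where $\omega$ is uniform on the sphere of squared radius $D-|\zeta_r|^2$ in the $(D-N)$-dimensional space $\ker Z_r$. By (5.2), replacing $\omega$ by a standard Gaussian vector of that space has expected cost

$$\lesssim\frac ND+\frac{\sqrt N}D\,\mathbb E\big||\zeta_r|^2-N\big|\lesssim\frac ND.$$

The resulting covariance is $O_{r+1}(I-O_r^\top O_r)O_{r+1}^\top=I-M_rM_r^\top$, as claimed.

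For $\zeta$, apply to all the $Z_r$ a common uniform orthogonal map fixing $u$. This preserves the earlier variables and turns $\zeta$ into $\rho\zeta_k+\sqrt{1-\rho^2}\,O_k\omega$, with $\omega$ uniform on the sphere of radius $\sqrt D$ in $u^\perp\cap W^\perp$. By (5.2), $O_k\omega$ is within $O(N/D)$ of $\mathcal N(0,I-\zeta_k\zeta_k^\top/D)$. By (5.1), that law is within $O(|\zeta_k|^2/D)$ of $\mathcal N(0,I)$. This proves the claim.

Coupling the steps in turn, the joint law is within $O(N/D)$ of the law defined by (5.3). Under that law, given $\mathcal W$, each $\zeta_r$ is standard Gaussian, and

$$\zeta\mid(\mathcal W,\zeta_1)\sim\mathcal N\big(\rho M\zeta_1,\ I-\rho^2MM^\top\big),\qquad M:=M_{k-1}\cdots M_1.$$

Since $\|M\|_{\mathrm{op}}\le1$, (5.1) shows that replacing $\zeta$ by an independent standard Gaussian vector costs $O(\mathbb E\|M\|_F)$. The resulting law does not depend on $\rho$.

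Finally, $\mathbb E\,O_r^\top O_r=(N/D)I$. Integrating out $O_k,\dots,O_2$ in turn gives

$$\mathbb E\|M\|_F^2=N\Big(\frac ND\Big)^{k-1}\lesssim\frac{N^{\ell-1}}{d^{\ell-2}}.$$

The triangle inequality, applied to $v$ and $v'$, completes the proof. ∎

## Appendix A. Parameter estimates and cluster labels

**Lemma A.1.** *Let $|x_a|,|x_b|\le R\le1$. In the notation (4.2),*

$$\big\||y|-\sigma\big\|_4\lesssim d^{-1/2},\qquad\|\mathsf A_{ab}1-\bar D\|_4\lesssim d^{-1/2},\qquad q_{ab}=\Psi(t)+O(R+d^{-1/2}).$$

*If $d\ge\log n$ and $|t|\ge C\sqrt{\log n}$, the pair is frozen. Its state is empty for $t>0$ and complete for $t<0$.*

*Proof.* Since $\sigma\ge1$,

$$\big||y|-\sigma\big|\le\big||y|^2-\sigma^2\big|=\Big|\frac{2\langle x_a,g\rangle}{\sqrt d}+\frac{|g|^2}d-1\Big|,$$

which gives the first bound. Next, $\mathsf A_{ab}1=\Psi((t-\alpha)/|y|)$. Uniformly in $s$, the function $z\mapsto\Psi(s/z)$ is bounded, and it is Lipschitz on $[1/2,\infty)$. Hence $|\mathsf A_{ab}1-\bar D|\lesssim||y|-\sigma|$ and $|\bar D-\Psi(t)|\lesssim|\alpha|+R^2$. This gives the second and third bounds. The last assertion follows from the Gaussian tail bound and Bernstein's inequality, applied to the three terms in (2.1). ∎

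**Lemma A.2.** *In the strong-signal regime, if the sign pattern has distinct rows, the clusters can be recovered exactly from $G$ and $m$ in polynomial time, with probability $1-o(1)$.*

*Proof.* By (2.2), $R^2\log n\to0$ and $d\gg\log n$. So with probability $1-o(1)$, uniformly in all indices,

$$\langle x_e,g_i\rangle=o(1),\qquad\langle y_i,y_j\rangle=\mathbf 1_{i=j}+o(1).$$

Fix distinct $i\in V_a$ and $j\in V_b$, and condition on $g_i,g_j$ satisfying these bounds. The other vertices are common neighbors of $i$ and $j$ independently. By (2.1), a vertex of $V_e$ is one with probability $\Psi(t_{ae})\Psi(t_{be})+o(1)$.

Put $\psi_a=m^{-1/2}(\Psi(t_{ae}))_{e\in[m]}$. Hoeffding's inequality and a union bound give, with probability $1-o(1)$, that $(A^2)_{ij}/n=\langle\psi_a,\psi_b\rangle+o(1)$ uniformly over $i\ne j$. Consequently

$$\frac1n\max_{i'\ne i,j}\big|(A^2)_{ii'}-(A^2)_{ji'}\big|=\max_e\big|\langle\psi_a-\psi_b,\psi_e\rangle\big|+o(1).$$

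This is $o(1)$ when $a=b$. When $a\ne b$, taking $e\in\{a,b\}$ shows that it is at least $\frac12|\psi_a-\psi_b|^2-o(1)$. That is bounded away from zero because the rows of the sign pattern differ. Single-linkage clustering into $m$ classes with this dissimilarity returns the partition. ∎
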